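# An oblique selection law for a randomly perturbed half-space Tseng viscosity method for affine monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the double inertial viscosity method in which Tseng's step projects onto a linearization of a smooth convex constraint. The usual analysis needs a step size that is small in relation to the Lagrange multiplier and the curvature of the constraint. We ask which solution is selected when this fails on part of the solution set. We work in $\mathbb R^d$ with an affine monotone operator, a $C^4$ constraint, a constant step size and a vanishing random perturbation. Almost surely, the limit is not a linearly unstable solution, and a limit at a nondegenerate point of the edge of stability satisfies an explicit oblique complementarity condition. For quadratic constraints with a nonconstant multiplier and a single nondegenerate stability threshold, we prove global almost sure convergence to the viscosity solution of the set on which the multiplier is at most that threshold. For other constraints, projection onto the stable solutions can give the wrong answer. In one example the method converges almost surely to a different, explicit point. In another it almost surely does not converge, although a whole ray of solutions is stable.

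**Keywords:** variational inequality; Tseng's method; viscosity approximation; Lagrange multiplier; edge of stability

**Mathematics Subject Classification:** 47J25, 65K15, 37N40

## 1. Introduction

Let $q:\mathbb R^d\to\mathbb R$ be a differentiable convex function, let $K=\{s:q(s)\le0\}$, and let $B:\mathbb R^d\to\mathbb R^d$ be monotone. The variational inequality problem (VIP) asks for $p\in K$ such that

$$\langle Bp,s-p\rangle\ge0\qquad\forall s\in K. \tag{1.1}$$

We write $\Omega$ for its solution set. When there are many solutions, the viscosity technique of Moudafi [11] uses a contraction $f$ to single out the point $p^\circ=P_\Omega f(p^\circ)$.

Tseng's method [13] solves (1.1) with one projection onto $K$ per iteration. Since this projection may be costly, several extragradient-type methods, following Censor, Gibali and Reich [3], replace $K$ by

$$K(y)=\{s:q(y)+\langle q'(y),s-y\rangle\le0\}.$$

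He and Wu [8] and Cao and Guo [2] proved convergence of such methods with parameters restricted by a bound for $\|Bs\|/\|q'(s)\|$ on $\partial K$. At a solution, this ratio is the Lagrange multiplier.

Ugboh et al. [14] combined a relaxed half-space Tseng step with two inertial terms and a viscosity term. Without its equilibrium and fixed point steps, their method reads

$$\begin{cases}
z_m=s_m+\delta_m(s_m-s_{m-1}),\qquad w_m=s_m+\theta_m(s_m-s_{m-1}),\\
u_m=P_{K(w_m)}(w_m-\lambda_mBw_m),\\
v_m=(1-\tau)w_m+\tau u_m+\tau\lambda_m(Bw_m-Bu_m),\\
s_{m+1}=\alpha_mf(z_m)+(1-\alpha_m)v_m.
\end{cases} \tag{1.2}$$

Their step size rule does not involve the multiplier, but the proof, after [14, (3.30)], takes the multiplier to be less than one. Both the multiplier and the curvature of $\partial K$ can vary along $\Omega$, so the same step may be short at one solution and too long at another. This leads to the following question.

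**Question.** *Which solution does (1.2) select when the step is too long at $p^\circ$, but not on all of $\Omega$?*

Work on gradient descent at the edge of stability suggests an answer. Damian, Nichani and Lee [5] showed, under an eigengap and other assumptions, that oscillations make gradient descent follow its projection onto the stable region over a finite time horizon. Averaged descriptions of this effect appear in [1, 4], and local convergence rates in [10]. One would therefore expect (1.2) to select the viscosity solution relative to the stable part of $\Omega$. However, those results concern gradient maps. For mirror descent, Wang and Garg [15] observed that the stabilizing coefficient can have the wrong sign.

We treat affine monotone operators, whose iteration matrices are in general not symmetric and may lose stability through complex eigenvalues. Under Assumption 3.1, which includes a constant step and a vanishing random perturbation, we prove the following.

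1. At a simple edge point with nonzero drift, any limit satisfies an explicit oblique complementarity condition (Theorem 3.1). For the operators of Corollary 3.1, let $h$ be the step size times the normalized multiplier and $\kappa$ the largest principal curvature. Stability is decided by $\tau h\kappa\le2$, whereas the oscillation pushes down a different function, $h^{4-\tau}\kappa^{\tau}$.
2. For quadratic constraints with a nonconstant multiplier, monotonicity forces the oscillation to reduce the multiplier. If there is a single nondegenerate stability threshold, this gives global almost sure convergence (Theorem 3.2).
3. The expected answer is false in general. The method can converge to another point (Example 4.2), or fail to converge although stable solutions exist (Example 4.3). Both examples hold for the error-free iteration (1.2) with slightly randomized weights.

To our knowledge, the limit of a half-space viscosity method has not previously been identified outside the small step regime. The proofs use two known techniques: Poincaré normal forms, as in the theory of bifurcation without parameters [6], and the coupling argument of Jin et al. [9].

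Section 2 collects the tools. Section 3 contains the algorithm and the main results, Section 4 the examples, and Section 5 the conclusions.

## 2. Preliminaries

We write $\operatorname{ri}$ and $\operatorname{aff}$ for the relative interior and the affine hull. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 2.1.** [12, Section 28] *Let $q$ be convex and differentiable with $\inf q<0$. A point $p\in K$ solves (1.1) if and only if $Bp=-lq'(p)$ and $lq(p)=0$ for some $l\ge0$.*

**Definition 2.1.** A linear map $T$ of a Euclidean space is *simply critical* if it has an algebraically simple eigenvalue $\eta$ with $|\eta|=1$ and $\eta^3\ne1$, and all eigenvalues other than $\eta,\bar\eta$ have modulus less than one. The case $\eta=-1$ is allowed. If $\zeta$ is a unit eigenvector for $\eta$, the *mean* of a scalar- or vector-valued quadratic form $\mathcal P$ is

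$$\mathcal M(\mathcal P)=\mathcal P(\operatorname{Re}\zeta)+\mathcal P(\operatorname{Im}\zeta).$$

The next two lemmas are standard in dynamical systems (see, for example, [7]). We include their short proofs.

**Lemma 2.2.** *Let $T$ be simply critical. Every cubic form, and every quadratic form of mean zero, equals $\mathcal H\circ T-\mathcal H$ for a form $\mathcal H$ of the same degree.*

*Proof.* On forms of degree $r$, the eigenvalues of $\mathcal H\mapsto\mathcal H\circ T$ are the products of $r$ eigenvalues of $T$. For $r=3$, the products of modulus one are $\eta^{\pm1}$ and $\eta^{\pm3}$, and none equals $1$.

For $r=2$, exactly one product equals $1$, so the range of $\mathcal H\mapsto\mathcal H\circ T-\mathcal H$ has codimension one. In bilinear notation $\mathcal M(\mathcal H)=\mathcal H[\zeta,\bar\zeta]$, so $\mathcal M(\mathcal H\circ T)=\mathcal M(\mathcal H)$. Since $\mathcal M(\|\cdot\|^2)=1$, the range is $\ker\mathcal M$. □

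For a linear map $T$, let $E_c(T)$ be the real spectral subspace of the eigenvalues of modulus at most one.

**Lemma 2.3.** *If $g\notin E_c(T)$, there are $\chi>1$, $c>0$ and a Lipschitz function $\Lambda$ such that*

$$\Lambda(g)>0,\qquad\Lambda(t\xi)=|t|\Lambda(\xi),\qquad\Lambda(T\xi)\ge\chi\Lambda(\xi)+c\|\xi\|.$$

*Proof.* Let $\xi=\xi_u+\xi_c$ be the spectral decomposition, with $\xi_c\in E_c(T)$. Choose $1<\chi_0<\chi<\chi_1$ and norms with $\|T\xi_u\|_u\ge\chi_1\|\xi_u\|_u$ and $\|T\xi_c\|_c\le\chi_0\|\xi_c\|_c$. Put $\Lambda(\xi)=\|\xi_u\|_u-\varepsilon\|\xi_c\|_c$ with $\varepsilon>0$ small. □

## 3. Main results

We first state the standing hypotheses and the method.

**Assumption 3.1.**

**Condition A.**

1. The function $q$ is convex and $C^4$, its gradient is Lipschitz, and $\inf q<0$.
2. The operator $Bs=Ms+B0$ is affine and monotone, and $Bp\neq0$ for some $p\in\Omega$.
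3. The map $f:\mathbb R^d\to\mathbb R^d$ is a contraction with constant $k\in[0,1)$.

**Condition B.**

1. $\tau\in(0,1)$, $\lambda>0$ and $\mu:=\lambda\|M\|<1$.
2. $\alpha_m\in(0,1)$, $\sum\alpha_m=\infty$ and $\alpha_m=O(m^{-a})$ for some $a\in(0,1]$.
3. $\sigma_m=\sigma m^{-a'}$ with $\sigma,a'>0$, $\sigma_m=o(\alpha_m)$, and $0\le\epsilon_m=o(\sigma_m)$.

For example, one may take $\alpha_m=1/(2m+1)$ and $\epsilon_m=\alpha_m^3$, as in [14], and $\sigma_m=\sigma m^{-2}$ with any $\sigma>0$. Put $A=\lambda M$ and

$$u(y)=P_{K(y)}(y-\lambda By),\qquad V(y)=y-\tau(I-A)(y-u(y)).$$

Thus $v_m=V(w_m)$ in (1.2) when $\lambda_m=\lambda$.

**Algorithm 3.1.**

**Initialization.** Choose $s_0,s_1\in\mathbb R^d$.

**Step 1.** Choose $\delta_m,\theta_m\ge0$, as Borel functions of $s_0,\dots,s_m$, with $\max\{\delta_m,\theta_m\}\|s_m-s_{m-1}\|\le\epsilon_m$. Define $z_m,w_m$ as in (1.2).

**Step 2.** Compute $v_m=V(w_m)$.

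**Step 3.** Compute $s_{m+1}=\alpha_mf(z_m)+(1-\alpha_m)v_m+\sigma_me_m$, using one of the following rules throughout.

- **(R1)** The $e_m$ are independent and uniform in the unit ball.
- **(R2)** $e_m=r_m(f(z_m)-v_m)$, where the $r_m$ are independent and uniform in $[0,1]$. With this rule we also assume that $f(p)-p\notin E_c(V'(p))$ at every unstable solution $p$ (Definition 3.1).

**Remark 3.1.** Under (R2), the method is exactly (1.2) with weights $\alpha_m+\sigma_mr_m$. A constant step is compatible with the adaptive rule [14, (3.6)]. Indeed, that rule never changes $\lambda$ if its parameter exceeds $\lambda\|M\|$ and $q$ is multiplied by a sufficiently small positive constant, which does not affect $K(y)$. Some perturbation is needed to exclude unstable limits from every starting point, since an unperturbed run with $f\equiv p=s_0=s_1\in\Omega$ is constant.

We have $u(y)=y-\lambda By-\nu(y)q'(y)$, where

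$$\nu(y)=\frac{[q(y)-\lambda\langle q'(y),By\rangle]_+}{\|q'(y)\|^2}.$$

Near a zero of $q'$ the numerator vanishes, because $q<0$ there, and we put $\nu=0$. Hence $V$ is continuous. Since $I-A$ is invertible, Lemma 2.1 shows that $V(y)=y$, $u(y)=y$ and $y\in\Omega$ are equivalent.

Let $X$ be the linear space parallel to $\operatorname{aff}\Omega$, and put $E=X^\perp$. The symbol $\nabla$ denotes the gradient along $\operatorname{aff}\Omega$, which is a vector in $X$.

**Lemma 3.1.** *On $\Omega$, $q=0$ and $q'$ is a nonzero constant. Rescale $q$ so that this constant is a unit vector $n$, and put $h(p)=-\lambda\langle Bp,n\rangle$ and $Q_p=q''(p)$. Then $n\in E$, and for $p\in\Omega$,*

$$\lambda Bp=-h(p)n,\qquad h(p)\ge0,\qquad Q_pX=\{0\}.$$

*Moreover, $h>0$ on $\operatorname{ri}\Omega$, and*

$$P_XAy=\langle n,y\rangle\nabla h\qquad\forall y\in\mathbb R^d. \tag{3.1}$$

*Proof.* Take $\bar p\in\Omega$ with $B\bar p\ne0$. For $p\in\Omega$,

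$$0\le\langle B\bar p,p-\bar p\rangle\le\langle Bp,p-\bar p\rangle\le0.$$

By Lemma 2.1, $q(\bar p)=0$ and $\langle q'(\bar p),p-\bar p\rangle=0$. The nonnegative function $q-\langle q'(\bar p),\cdot-\bar p\rangle$ therefore vanishes at $p$. So $q(p)=0$ and $q'(p)=q'(\bar p)$, and differentiation along the convex set $\Omega$ gives $Q_pX=\{0\}$.

Lemma 2.1 gives $\lambda Bp=-h(p)n$ with $h(p)\ge0$. As $h$ is affine and $h(\bar p)>0$, it is positive on $\operatorname{ri}\Omega$.

For $x\in X$ we have $Ax=-\langle\nabla h,x\rangle n$, so $\langle Ax,x\rangle=0$. Since $A+A^{\mathsf T}$ is positive semidefinite, $A^{\mathsf T}x=-Ax$. This is (3.1). □

We keep this normalization, and denote the Lipschitz constant of $q'$ by $L_2$. The next estimate is the usual one; compare [14, (3.30)].

**Lemma 3.2.** *Let $c_0=(1-\mu)(2-\tau+\tau\mu)$. For $p\in\Omega$ and $y\in\mathbb R^d$,*

$$\|V(y)-p\|^2\le\|y-p\|^2-\tau\big(c_0-h(p)L_2\big)\|y-u(y)\|^2. \tag{3.2}$$

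*Proof.* Write $u=u(y)$, $d=y-u$ and $r=(I-A)d$. The projection inequality, monotonicity, convexity of $q$ and $u\in K(y)$ give in turn

$$\langle r,u-p\rangle\ge\lambda\langle Bu,u-p\rangle\ge-h(p)\langle n,u-p\rangle\ge-h(p)q(u)\ge-\tfrac12h(p)L_2\|d\|^2.$$

Also,

$$2\langle r,d\rangle-\tau\|r\|^2=(2-\tau)\|d\|^2-2(1-\tau)\langle Ad,d\rangle-\tau\|Ad\|^2\ge c_0\|d\|^2.$$

Now expand $\|y-\tau r-p\|^2$. □

Let $P$ be the orthogonal projection onto $n^\perp$. For $p\in\Omega$ with $h(p)>0$, define

$$D_p=I-P+P(A+h(p)Q_p),\qquad T_p=I-\tau(I-A)D_p,$$

$$R_p(\xi)=\frac\tau2\Big(\langle Q_p\xi,2D_p\xi-\xi\rangle\nabla h+h(p)\,\nabla\langle Q_p\xi,\xi\rangle\Big). \tag{3.3}$$

The last gradient is taken with respect to $p$, with $\xi$ fixed.

**Lemma 3.3.** *Near such a point $p$, the map $V$ is $C^3$, and $V'(p)=T_p$. The map $T_p$ is the identity on $X$ and leaves $E$ invariant. For $\xi\in E$, locally uniformly in $p$,*

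$$P_X\big(V(p+\xi)-p\big)=-R_p(\xi)+O(\|\xi\|^3). \tag{3.4}$$

*Proof.* Since $\nu(p)=h(p)>0$, the function $\nu$ is $C^3$ near $p$ and the linearized constraint is active. With $y=p+\xi$ and $d=y-u(y)$, this means

$$d=\lambda By+\nu(y)q'(y),\qquad\langle q'(y),d\rangle=q(y).$$

Apply $P$ to the first equation and linearize both. This gives $d=D_p\xi+O(\|\xi\|^2)$ for all small $\xi\in\mathbb R^d$, so $V'(p)=T_p$. Lemma 3.1 gives $D_pX=\{0\}$.

Expanding the second equation to second order, we obtain

$$\langle n,u(y)-p\rangle=\langle n,\xi-d\rangle=\langle Q_p\xi,D_p\xi\rangle-\tfrac12\langle Q_p\xi,\xi\rangle+O(\|\xi\|^3).$$

Since $(I-A)d=\lambda Bu(y)+\nu(y)q'(y)$, identity (3.1) gives

$$P_X(V(y)-y)=-\tau\big(\langle n,u(y)-p\rangle\nabla h+\nu(y)P_Xq'(y)\big).$$

Finally, $P_Xq'(y)=\frac12\nabla\langle Q_p\xi,\xi\rangle+O(\|\xi\|^3)$, because $P_Xn=0$ and $P_XQ_p=0$. This proves (3.4). As (3.4) has no linear term, $T_pE\subset E$. □

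**Definition 3.1.** Let $\varrho(p)$ be the spectral radius of $T_p|_E$. A solution $p$ is

- *safe* if $h(p)L_2<c_0$;
- *stable* if $p\in\operatorname{ri}\Omega$ and $\varrho(p)<1$;
- *unstable* if $h(p)>0$ and $\varrho(p)>1$;
- a *simple edge point* if $p\in\operatorname{ri}\Omega$ and $T_p|_E$ is simply critical.

Near a simple edge point, $\varrho$ is the modulus of a simple eigenvalue and hence is $C^2$. The *drift* at such a point is

$$b(p)=\mathcal M(R_p)\in X.$$

The point is *restoring* if $\gamma(p):=\langle b(p),\nabla\varrho(p)\rangle>0$.

In the next two lemmas we consider finite sequences $y_{j+1}=V(y_j)+\beta_j$, $0\le j<N$. We write $y_j=x_j+\xi_j$ with $x_j\in\operatorname{aff}\Omega$ and $\xi_j\in E$, and set

$$S=\sum_{j<N}\|\beta_j\|,\qquad Z=\sum_{j<N}\|\xi_j\|^2.$$

**Lemma 3.4.** *Suppose that $y_0,\dots,y_N$ lie within a sufficiently small distance $\varepsilon$ of $p$. The implied constants below do not depend on $N$ or $\varepsilon$.*

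*(a) If $p$ is stable, then $\sum_{j\le N}\|\xi_j\|=O(\|\xi_0\|+S)$ and*

$$x_N-x_0=\sum_{j<N}P_X\beta_j+O\big(\varepsilon(\|\xi_0\|+S)\big). \tag{3.5}$$

*(b) If $p$ is a simple edge point, then*

$$x_N-x_0=\sum_{j<N}P_X\beta_j-Zb(p)+O\big(\varepsilon(Z+S)+\|\xi_0\|^2+\|\xi_N\|^2\big). \tag{3.6}$$

*Further, let $\ell:E\to\mathbb C$ be linear, with $\ell T_p=\eta\ell$ and $\mathcal M(|\ell|^2)=1$. Put*

$$\psi(x)=\langle\nabla\varrho(p),x-p\rangle,\qquad\mathcal E(x+\xi)=\psi(x)^2+\gamma(p)|\ell\xi|^2.$$

*Then*

$$\mathcal E(y_N)-\mathcal E(y_0)=O(\varepsilon^2Z+\varepsilon S+\varepsilon^3). \tag{3.7}$$

*Proof.* For small $\varepsilon$, all $x_j$ lie in $\operatorname{ri}\Omega$. We drop the index $j$, mark the next iterate by $+$, and write $T=T_p|_E$. Note that $\beta=O(\varepsilon)$. By Lemma 3.3 and Taylor's formula, there is a fixed quadratic map $\mathcal N$ such that

$$\begin{aligned}
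x^+&=x-R_p(\xi)+P_X\beta+O(\varepsilon\|\xi\|^2),\\
\xi^+&=T_x\xi+\mathcal N(\xi)+O(\varepsilon\|\xi\|^2+\|\beta\|)=T\xi+O(\varepsilon\|\xi\|+\|\beta\|).
\end{aligned} \tag{3.8}$$

(a) In a suitable norm, $\|\xi^+\|_*\le\vartheta\|\xi\|_*+C\|\beta\|$ with $\vartheta<1$. Summation gives the first claim, and hence $Z=O(\varepsilon(\|\xi_0\|+S))$. The first line of (3.8) then gives (3.5).

(b) Write $b=b(p)$ and $\gamma=\gamma(p)$. Let $\mathcal P$ be a scalar quadratic form of mean one. By Lemma 2.2,

$$R_p-\mathcal P\,b=\mathcal H\circ T-\mathcal H$$

for an $X$-valued quadratic form $\mathcal H$. By (3.8), the point $\hat x=x+\mathcal H(\xi)$ satisfies

$$\hat x^+-\hat x=P_X\beta-\mathcal P(\xi)b+O\big(\varepsilon(\|\xi\|^2+\|\beta\|)\big). \tag{3.9}$$

Taking $\mathcal P=\|\cdot\|^2$ and summing proves (3.6).

Now take $\mathcal P=|\ell|^2$ and abbreviate $\omega=\varepsilon^2\|\xi\|^2+\varepsilon\|\beta\|$. Since $\psi(\hat x^+)+\psi(\hat x)=2\psi(x)+O(\varepsilon^2+\|\beta\|)$, equation (3.9) gives

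$$\psi(\hat x^+)^2-\psi(\hat x)^2=-2\gamma\psi(x)|\ell\xi|^2+O(\omega). \tag{3.10}$$

Extend $\ell,\eta$ to $C^2$ families with $\ell_xT_x=\eta_x\ell_x$ on $E$. Then $|\eta_x|^2=1+2\psi(x)+O(\varepsilon^2)$. As $x^+-x=O(\|\xi\|^2+\|\beta\|)$, equation (3.8) yields

$$\ell_{x^+}\xi^+=\eta_x\ell_x\xi+\ell\mathcal N(\xi)+O(\varepsilon\|\xi\|^2+\|\beta\|).$$

Taking squared moduli, we get

$$|\ell_{x^+}\xi^+|^2-|\ell_x\xi|^2=2\psi(x)|\ell\xi|^2+2\operatorname{Re}\big(\overline{\eta\ell\xi}\;\ell\mathcal N(\xi)\big)+O(\omega).$$

By Lemma 2.2, the cubic form in this expression equals $\mathcal G-\mathcal G\circ T$ for a cubic form $\mathcal G$. Also $\mathcal G(\xi^+)=\mathcal G(T\xi)+O(\omega)$. Therefore $\mathcal I=|\ell_x\xi|^2+\mathcal G(\xi)$ satisfies

$$\mathcal I^+-\mathcal I=2\psi(x)|\ell\xi|^2+O(\omega).$$

With (3.10), this shows that $\psi(\hat x)^2+\gamma\mathcal I$ changes by $O(\omega)$ in each step. It differs from $\mathcal E$ by $O(\varepsilon^3)$, which proves (3.7). □

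**Lemma 3.5.** *Let $p$ be safe, stable or restoring. For every sufficiently small $\varepsilon>0$, the condition $\|y_0-p\|+S\le\varepsilon^2$ implies $\|y_j-p\|\le\varepsilon$ for all $j\le N$.*

*Proof.* For a safe point, use (3.2). In the other cases, suppose the claim fails, and truncate the sequence so that $y_N$ is the first point outside the ball. Then $\|y_N-p\|=O(\varepsilon)$, so Lemma 3.4 applies with radius $C\varepsilon$.

If $p$ is stable, part (a) gives $\|y_N-p\|=O(\varepsilon^2)$, a contradiction.

Let $p$ be restoring. Take the inner product of (3.6) with $\nabla\varrho(p)$. Since $\gamma(p)>0$, we obtain

$$Z\le C\big(|\psi(x_N)|+\varepsilon^2\big). \tag{3.11}$$

Thus $Z=O(\varepsilon)$, and (3.7) shows that $\psi(x_N)$ and $\ell\xi_N$ are $O(\varepsilon^{3/2})$. By (3.11) and (3.6), so are $Z$ and $x_N-p$.

The spectral component of $\xi_N$ belonging to $\eta,\bar\eta$ is bounded by $C|\ell\xi_N|$. The remaining component is $O(\varepsilon^2)$, because $\xi_0=O(\varepsilon^2)$ and $\xi_{j+1}=T_p\xi_j+O(\varepsilon^2)$. Hence $\|y_N-p\|=O(\varepsilon^{3/2})$, again a contradiction. □

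The next lemma is the only place where randomness is used. Its proof adapts the coupling idea of [9].

**Lemma 3.6.** *Almost surely, every unstable solution has a neighborhood $U$ such that, for all large $m$, the points $s_m,\dots,s_{m+\lceil\log^3m\rceil}$ do not all lie in $U$.*

*Proof.* Any open cover of the unstable solutions has a countable subcover. It therefore suffices to find a deterministic neighborhood for one unstable solution $p$.

Apply Lemma 2.3 to $T_p$. Under (R1) take any unit vector $g\notin E_c(T_p)$, and under (R2) take $g=f(p)-p$. Choose a ball $U$ about $p$ so small that, on the ball of twice its radius,

$$\Lambda(V(w)-V(w'))\ge\chi\Lambda(w-w')+\tfrac c2\|w-w'\|.$$

Consider two runs that lie in $U$ at time $j$ and use the same random input at that step. Their difference $\Delta_j=s_j-s'_j$ satisfies

$$w_j-w_j'=\Delta_j+O(\epsilon_j),\qquad\Delta_{j+1}=V(w_j)-V(w_j')+O(\alpha_j\|\Delta_j\|+\epsilon_j).$$

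Hence, for large $j$,

$$\Lambda(\Delta_{j+1})\ge\chi\Lambda(\Delta_j)-C\epsilon_j. \tag{3.12}$$

Fix all random inputs except one scalar $t$ at step $m$. Under (R1), $t$ is the coordinate of $e_m$ along $g$. Under (R2), $t=r_m$, and $f(z_m)-v_m$ is close to $g$ when $s_m\in U$, $U$ is small and $m$ is large. In either case, if $s_m\in U$, two values $t,t'$ give

$$\Lambda(\Delta_{m+1})\ge c\sigma_m|t-t'|.$$

Let $r=\lceil C_1\log m\rceil$, where $C_1\log\chi>a'$. If both runs stay in $U$ from time $m$ to $m+r$, then (3.12) gives

$$c\sigma_m|t-t'|\le C\chi^{-r}+C\sup_{j>m}\epsilon_j=o(\sigma_m).$$

So the values of $t$ for which the run stays in $U$ form a set of diameter $o(1)$, uniformly in the other inputs. By Fubini's theorem, for large $m$ the conditional probability of staying, given the past, is at most $1/2$.

An interval of length $\lceil\log^3m\rceil$ starting at $m$ contains at least $c\log^2m$ consecutive trials of this kind. The probability of staying throughout is at most $2^{-c\log^2m}$, and the Borel–Cantelli lemma applies. □

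Let $\mathcal C$ be the set of cluster points of $\{s_m\}$, which is also that of $\{w_m\}$. For a bounded run, Condition B gives

$$w_{m+1}=V(w_m)+\beta_m,\qquad\beta_m=\alpha_m(f(z_m)-v_m)+o(\alpha_m). \tag{3.13}$$

**Lemma 3.7.** *Suppose that a safe solution exists. Then every run is bounded. Almost surely, if every point of $\mathcal C\cap\Omega$ is safe, stable, restoring or unstable, then $\mathcal C\subset\Omega$ and $\mathcal C$ contains no unstable point.*

*Proof.* Let $p_0$ be safe. By (3.2), for large $m$,

$$\|s_{m+1}-p_0\|\le(1-(1-k)\alpha_m)\|s_m-p_0\|+C\alpha_m,$$

where under (R2) we use the weight $\alpha_m+\sigma_mr_m$ in place of $\alpha_m$. So the run is bounded. With $d_m=w_m-u(w_m)$, relations (3.2) and (3.13) give

$$\|w_{m+1}-p_0\|^2\le\|w_m-p_0\|^2-c\|d_m\|^2+C\alpha_m. \tag{3.14}$$

Let $w_m\to y$ along a subsequence. Put $N=\lceil m^{a/4}\rceil$ and consider the window $m-N^3\le j<m$. Over this window, $\sum\alpha_j\to0$ and $\sum\|\beta_j\|\to0$, while $\sum\|d_j\|^2\le C$ by (3.14).

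Divide the window into $N^2$ blocks of length $N$. On one block $\sum\|d_j\|^2\le C/N^2$, and hence $\sum\|d_j\|\le(C/N)^{1/2}$. Passing to a further subsequence, all points of this block tend uniformly to one point $p$ with $u(p)=p$. Thus $p\in\mathcal C\cap\Omega$.

Since $N/\log^3m\to\infty$, Lemma 3.6 shows that $p$ is not unstable. We may therefore apply Lemma 3.5 from the start of the block to time $m$. It gives $y=p$. □

Put $F(p)=P_X(f(p)-p)$. The following maximum principle locates the cluster set.

**Lemma 3.8.** *Consider a bounded run with $\mathcal C\subset\Omega$. Let $g\in X$, and let $p$ maximize $\langle g,\cdot\rangle$ over $\mathcal C$. Then $\langle g,F(p)\rangle\ge0$ in each of the following cases:*

*(i) $p$ is stable;*

*(ii) $p$ is a simple edge point and $\langle g,b(p)\rangle>0$;*

*(iii) $p$ is safe and $p-\delta g\in\Omega$ for some $\delta>0$.*

*Proof.* Since $\mathcal C\subset\Omega$, we have $v_m-w_m\to0$. Hence $w_{m+1}-w_m\to0$ and $\beta_m=\alpha_m(f(w_m)-w_m)+o(\alpha_m)$.

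Suppose that $\langle g,F(p)\rangle<0$. Fix a small $\varepsilon>0$ and let $w_m\to p$ along a subsequence. Let $i=i(m)$ be the least index such that $w_i,\dots,w_m$ lie within $\varepsilon$ of $p$ and $\sum_{j=i}^{m-1}\alpha_j\le\varepsilon$. Then $i\to\infty$. Along a further subsequence, $w_i\to p'\in\mathcal C$ and the sum tends to some $t\in[0,\varepsilon]$. By minimality of $i$,

$$t=\varepsilon\quad\text{or}\quad\|p'-p\|=\varepsilon. \tag{3.15}$$

In case (ii), apply (3.6) to $w_i,\dots,w_m$. Its inner product with $g$ shows that $Z$ is bounded, so we may assume $Z\to\bar Z$. In the limit,

$$p-p'=tF(p)-\bar Zb(p)+O\big(\varepsilon(t+\bar Z)\big).$$

By (3.15), $t+\bar Z>0$. For small $\varepsilon$ it follows that $\langle g,p-p'\rangle<0$, contrary to the choice of $p$. In case (i), equation (3.5) gives the same contradiction with the terms in $\bar Z$ omitted.

In case (iii), first decrease $\delta$ so that $p_1=p-\delta g$ is safe. For small $\varepsilon$, the point $p'$ is also safe, and (3.2) at $p'$ gives $\|p-p'\|\le Ct$. Thus $t>0$ by (3.15). By (3.2) at $p_1$,

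$$\|w_{j+1}-p_1\|^2\le\|w_j-p_1\|^2+2\langle\beta_j,w_{j+1}-p_1\rangle.$$

Summing and passing to the limit, we get

$$\|p-p_1\|^2\le\|p'-p_1\|^2+2t\big(\delta\langle g,F(p)\rangle+O(\varepsilon)\big).$$

On the other hand,

$$\|p'-p_1\|^2-\|p-p_1\|^2=2\delta\langle g,p'-p\rangle+\|p'-p\|^2\le C\varepsilon t.$$

These inequalities are incompatible for small $\varepsilon$. □

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\{s_m\}$ be generated by Algorithm 3.1. Almost surely, if $s_m\to p$, then:*

*(a) $p\in\Omega$, and $p$ is not unstable;*

*(b) if $p$ is stable, then $p=P_\Omega f(p)$;*

*(c) if $p$ is a simple edge point with $b(p)\ne0$, then*

$$P_X(f(p)-p)=t\,b(p)\quad\text{for some }t\ge0. \tag{3.16}$$

*Proof.* By (3.13) and continuity, $V(p)=p$. Lemma 3.6 then gives (a). Since $\mathcal C=\{p\}$, the point $p$ maximizes every linear functional over $\mathcal C$.

If $p$ is stable, Lemma 3.8(i) gives $F(p)=0$, which proves (b). In case (c), Lemma 3.8(ii) shows that $\langle g,F(p)\rangle\ge0$ whenever $g\in X$ and $\langle g,b(p)\rangle>0$. As $b(p)\ne0$, this is (3.16). □

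Condition (3.16) is the optimality condition for an orthogonal projection onto $\{\varrho\le1\}$ only when $t=0$ or $b(p)$ points along $\nabla\varrho(p)$. For quadratic constraints, monotonicity forces this alignment at the threshold.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $q$ be quadratic and let $h$ be nonconstant on $\Omega$. Then $T_p$ depends only on $h(p)$. Suppose that there is $h^*>0$ such that*

- *$\varrho<1$ for $0<h<h^*$, and $\varrho>1$ for $h>h^*$;*
- *at $h=h^*$, the map $T_p|_E$ is simply critical and $d\varrho/dh>0$.*

*Then, from all starting points, $\{s_m\}$ converges almost surely to the unique point*

$$p^*=P_{\Omega^*}f(p^*),\qquad\Omega^*=\{p\in\Omega:h(p)\le h^*\}.$$

*Proof.* The polynomial identities $q=0$, $q'=n$ and $\lambda B=-hn$ extend from $\Omega$ to its affine hull. By Lemma 2.1,

$$\Omega=\{p\in\operatorname{aff}\Omega:h(p)\ge0\}.$$

Hence there is a solution $p_0$ with $h(p_0)=0$. All such solutions are safe, and all others lie in $\operatorname{ri}\Omega$.

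Let $p\in\Omega$ satisfy $h(p)=h^*$. Since $Q_p$ is constant, (3.3) gives $b(p)=b_0\nabla h$ for a scalar $b_0$. Apply (3.2) at the solution $p_0$ with $y=p+\xi$, $\xi\in E$, and compare the terms of second order:

$$-2\langle R_p(\xi),p-p_0\rangle+\|T_p\xi\|^2-\|\xi\|^2\le-\tau c_0\|D_p\xi\|^2.$$

Taking means gives $2b_0h^*\ge\tau c_0\|D_p\zeta\|^2$. The right side is positive because $\eta\ne1$. Thus $b_0>0$, and $p$ is restoring. By Lemma 3.7, the run is bounded and $\mathcal C\subset\Omega^*$ almost surely.

Take $p_1\in\Omega^*$ with $h(p_1)<h^*$. Let $p$ be a point of $\mathcal C$ farthest from $p_1$, and put $g=p-p_1$. Then $p$ maximizes $\langle g,\cdot\rangle$ over $\mathcal C$. Lemma 3.8 applies by (iii) if $h(p)=0$, and by (i) if $0<h(p)<h^*$. If $h(p)=h^*$, it applies by (ii), since $\langle g,b(p)\rangle=b_0(h^*-h(p_1))>0$. Consequently,

$$0\le\langle p-p_1,f(p)-p\rangle\le-(1-k)\|p-p_1\|^2+\langle f(p_1)-p_1,p-p_1\rangle,$$

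and so

$$(1-k)\max_{x\in\mathcal C}\|x-p_1\|^2\le\max_{x\in\mathcal C}\langle f(p_1)-p_1,x-p_1\rangle.$$

Let $p_1\to p^*$. The limit of the right side is nonpositive by the definition of $p^*$. Hence $\mathcal C=\{p^*\}$. □

When $B$ is constant along $E_0=E\cap n^\perp$, the selection law takes a geometric form. Let $\kappa(p)$ be the largest eigenvalue of $PQ_pP$, that is, the largest principal curvature of $\partial K$ at $p$.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that $E_0\ne\{0\}$ and $ME_0=\{0\}$. Let $p\in\operatorname{ri}\Omega$ be such that $Q_p$ is positive definite on $E_0$ and $\kappa(p)$ is simple. Then $p$ is stable, a simple edge point, or unstable according as $\tau h\kappa$ is less than, equal to, or greater than $2$ at $p$. At an edge point,*

$$\nabla\varrho=2\nabla\log(h\kappa),\qquad b=\frac1\tau\nabla\log\big(h^{4-\tau}\kappa^\tau\big). \tag{3.17}$$

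*Thus, almost surely, if such an edge point with $b\neq0$ is the limit, then $F(p)$ is a nonnegative multiple of $\nabla(h^{4-\tau}\kappa^\tau)$.*

*Proof.* The space $E_0$ is invariant under $T_p$, which acts on it as $I-\tau hPQ_p$. Monotonicity gives $A^{\mathsf T}E_0=\{0\}$, so $PAn=\nabla h$ by (3.1). The remaining eigenvalue of $T_p|_E$ is therefore

$$\langle n,T_pn\rangle=1-\tau\big(1-\langle An,n\rangle+\|\nabla h\|^2\big).$$

It lies in $(-1,1)$, since $A$ is monotone and $\|A\|<1$. This proves the classification, and $\varrho=\tau h\kappa-1$ near an edge point.

At such a point, take for $\zeta$ a real unit principal direction for $\kappa$. Then $D_p\zeta=h\kappa\zeta$ and $\nabla\langle Q_p\zeta,\zeta\rangle=\nabla\kappa$. Hence

$$b=\frac\tau2\big((2h\kappa-1)\kappa\nabla h+h\nabla\kappa\big).$$

Substituting $h\kappa=2/\tau$ gives (3.17). The last assertion is Theorem 3.1(c). □

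**Remark 3.2.** A restriction on the multiplier is also needed for the full algorithm of [14], whose first step maps into $K$. Take $q(s)=(\|s\|^2-1)/2$ on $\mathbb R^2$, $B\equiv(0,-8\sqrt3)$ and $f=0$, with no inertia and with trivial split equilibrium and fixed point problems. The first step is then $y_m=P_Ks_m$.

Let the parameters $\lambda_1,\mu,\tau$ of [14] equal $1/2$, so that $\lambda_m=1/2$, and let $\alpha_m\le1/2$. If $y_m=(\pm\frac12,\frac{\sqrt3}2)$, then $v_m=(\mp1,\sqrt3)$ and $y_{m+1}=(\mp\frac12,\frac{\sqrt3}2)$. So [14, Theorem 3.1] does not hold without a further hypothesis.

## 4. Examples

The following examples are solved exactly. In each, $\|M\|=1$, $n$ is the last coordinate vector, and the sequences are any that satisfy Condition B.

At every unstable solution below, $E_c(T_p)$ is the subspace $\{\xi=0\}$, and $f(p)-p$ has a nonzero $\xi$-component. The conclusions therefore hold under both (R1) and (R2), from all starting points.

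**Example 4.1 (a complex threshold).** For $(x,\xi,t)\in\mathbb R\times\mathbb R^2\times\mathbb R$, let

$$q=t+\tfrac12\|\xi\|^2,\qquad B(x,\xi,t)=(t,J\xi,-x),$$

where $J$ is rotation by a right angle. Take $\lambda=\tau=1/2$ and $f\equiv(\bar x,\bar\xi,0)$ with $\bar x\ge0$ and $\bar\xi\neq0$.

Here $\Omega=\{(x,0,0):x\ge0\}$ and $h=x/2$. The eigenvalues of $T_p|_E$ are $3/8$, $\eta$ and $\bar\eta$, where

$$\eta=1-\tfrac12\big(1-\tfrac i2\big)\big(h+\tfrac i2\big),\qquad|\eta|^2-1=\frac{20h^2-64h-11}{64}.$$

The last expression has one positive zero, $h^*=(16+\sqrt{311})/10$, where its derivative is positive. At $h^*$, $\operatorname{Re}\eta=7/8-h^*/2$ is irrational, so $\eta$ is not real and $\eta^3\ne1$. Theorem 3.2 gives, almost surely,

$$s_m\to\big(\min\{\bar x,2h^*\},0,0\big),\qquad2h^*\approx6.73.$$

For comparison, the safe solutions, which are those covered by the usual estimate (3.2), have $x<1.75$.

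For the next two examples, fix a smooth convex function $\chi$ that vanishes on $[1,\infty)$, is positive on $(-\infty,1)$ and is affine on $(-\infty,0]$. Put

$$\varphi(r,\xi)=\sqrt{\xi^2+r^2+\chi(r)^2}-r.$$

This function is smooth, convex and nonnegative, has bounded Hessian, and satisfies $\partial_r\varphi\le0$. Its zero set is $\{\xi=0,\ r\ge1\}$, and there its Hessian is $\operatorname{diag}(0,1/r)$.

**Example 4.2 (convergence to an oblique projection).** On $\mathbb R^4$, let

$$q(x_1,x_2,\xi,t)=t+\varphi(x_2,\xi),\qquad B(x_1,x_2,\xi,t)=(t,0,0,-x_1).$$

Take $\lambda=\tau=1/2$ and $f\equiv(87,2,1,0)$. Then $\Omega=\{x_1\ge0,\ x_2\ge1,\ \xi=t=0\}$, and we describe solutions by $(x_1,x_2)$.

Here $h=x_1/2$ and $\kappa=1/x_2$. By Corollary 3.1, the closure of the stable set is $\Omega\cap\{x_1\le8x_2\}$. At edge points, $\nabla\varrho$ and $b$ are positive multiples of $(1,-8)$ and $(7,-8)$, respectively. So these points are restoring. The three natural candidates for the limit are distinct:

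| Selection rule | Point |
|---|---|
| Viscosity solution $p^\circ$ | $(87,2)$ |
| Nearest point of the closure of the stable set | $(87,2)-\frac{71}{65}(1,-8)\approx(85.91,10.74)$ |
| Oblique law (3.16) | $(87,2)-(7,-8)=(80,10)$ |

We claim that $s_m\to(80,10,0,0)$ almost surely.

Since $\partial_r\varphi\le0$, the map $V$ does not decrease $x_2$. Hence

$$(s_{m+1})_2\ge(1-\alpha_m)(s_m)_2+2\alpha_m+o(\alpha_m)$$

along a bounded run, and then $x_2\ge2$ on $\mathcal C$. Solutions with $x_1=0$ are safe. Lemma 3.7 therefore shows that the run is bounded and that, almost surely,

$$\mathcal C\subset\Omega\cap\{x_2\ge2,\ x_1\le8x_2\}.$$

If $\mathcal C$ contained a point with $x_1=0$, Lemma 3.8(iii) with $g=(-1,0)$ would give $-87\ge0$. So every point of $\mathcal C$ is stable or a simple edge point.

Put $\hat b=(7,-8)$. For every $g$ with $\langle g,\hat b\rangle>0$, Lemma 3.8 gives $\max_{\mathcal C}\langle g,\cdot\rangle\le\langle g,p^\circ\rangle$. By continuity this also holds for $g\perp\hat b$. Hence every cluster point has the form $p^\circ-r\hat b$, and $x_1\le8x_2$ means $r\ge1$.

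If the largest such $r$ exceeded $1$, the corresponding point would be stable. Lemma 3.8(i) with $g=-\hat b$ would then give $-r\|\hat b\|^2\ge0$, which is false. This proves the claim.

**Example 4.3 (stable solutions, but no limit).** Let $\lambda,\tau\in(0,1)$ be arbitrary and put $c_1=3(2-\tau)/\tau$. On $\mathbb R^3$, let

$$q(x,\xi,t)=t+\varphi(x,\xi/\sqrt\lambda),\qquad B(x,\xi,t)=(t,0,-x-c_1),\qquad f\equiv(2,1,0).$$

Then $\Omega=\{(x,0,0):x\ge1\}$, $h=\lambda(x+c_1)$ and $\kappa=1/(\lambda x)$. The eigenvalue of $T_p$ in the $\xi$-direction is $1-\tau(x+c_1)/x$. Thus the solutions with $1\le x<3$ are unstable, those with $x>3$ are stable, and $x=3$ is a simple edge point. By (3.17),

$$b(3)=\frac1\tau\left(\frac{(4-\tau)\tau}{6}-\frac\tau3\right)=\frac{2-\tau}{6}>0,\qquad F(3)=-1.$$

Part (a) of Theorem 3.1 excludes a limit with $x<3$, part (b) excludes $x>3$, and part (c) excludes $x=3$. Hence $\{s_m\}$ almost surely does not converge. Here the oscillation reduces the multiplier, but it raises the curvature proportionally more, and so pushes toward the unstable solutions.

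## 5. Conclusions

For affine monotone VIPs with a smooth convex constraint, we have identified the condition that a limit of the randomly perturbed half-space viscosity method must satisfy at a simple edge point with nonzero drift. The multiplier and the curvature enter the drift and the stability condition with different weights.

For quadratic constraints only the multiplier varies. Under the hypotheses of Theorem 3.2, the method then solves the viscosity problem with a cap on the multiplier. When both vary, the limit can be an oblique projection, or may not exist.

In general, Theorem 3.1 gives only a necessary condition. We have not treated degenerate edge points, nonlinear operators or infinite-dimensional spaces.

## References

1. R. Berthier, The multiple timescales of gradient descent on the edge of stability: a perturbative derivation of the central flow, arXiv:2609.01034, 2026.
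2. Y. Cao, K. Guo, On the convergence of inertial two-subgradient extragradient method for variational inequality problems, *Optimization*, **69** (2020), 1237–1253.
3. Y. Censor, A. Gibali, S. Reich, Extensions of Korpelevich's extragradient method for the variational inequality problem in Euclidean space, *Optimization*, **61** (2012), 1119–1132.
4. J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee, Understanding optimization in deep learning with central flows, *International Conference on Learning Representations*, 2025.
5. A. Damian, E. Nichani, J. D. Lee, Self-stabilization: the implicit bias of gradient descent at the edge of stability, *International Conference on Learning Representations*, 2023. arXiv:2209.15594.
6. B. Fiedler, S. Liebscher, J. C. Alexander, Generic Hopf bifurcation from lines of equilibria without parameters: I. Theory, *J. Differential Equations*, **167** (2000), 16–35.
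7. J. Guckenheimer, P. Holmes, *Nonlinear oscillations, dynamical systems, and bifurcations of vector fields*, New York: Springer, 1983.
8. S. He, T. Wu, A modified subgradient extragradient method for solving monotone variational inequalities, *J. Inequal. Appl.*, **2017** (2017), 89.
9. C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan, How to escape saddle points efficiently, *International Conference on Machine Learning*, 2017.
10. L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, R. Vidal, Convergence rates for gradient descent on the edge of stability in overparametrised least squares, arXiv:2510.17506, 2025.
11. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
12. R. T. Rockafellar, *Convex analysis*, Princeton: Princeton University Press, 1970.
13. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
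14. J. A. Ugboh, J. Oboyi, H. A. Nabwey, C. F. Igiri, F. Akutsah, O. K. Narain, Double inertial extrapolations method for solving split generalized equilibrium, fixed point and variational inequity problems, *AIMS Mathematics*, **9** (2024), 10416–10445.
15. V. X. Wang, V. Garg, Mirror descent at the edge of stability, arXiv:2611.29043, 2026.
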